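# Orthant switchings of an inverse-free fixed-time stable dynamical system for generalized absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse-free fixed-time dynamical system for the generalized absolute value equation $Ax-B|x|=c$ reaches the solution within a time bounded independently of the initial point. We ask how often its trajectory changes orthant on the way. Under a symmetry condition, which covers $Ax-|x|=c$ with a symmetric definite $A$, the number of switchings is bounded independently of the initial point and of $c$, even when the solution is degenerate. Without definiteness, a trajectory can switch infinitely often before it settles, and no algorithm can decide whether it does. This holds for one fixed equation $Ax-|x|=c$ with a rational symmetric matrix whose condition number is arbitrarily close to one.

## 1 Introduction

We study the generalized absolute value equation (GAVE)
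$$Ax-B|x|=c, \tag{1.1}$$
with data $A,B\in\mathbb R^{n\times n}$ and $c\in\mathbb R^n$. The case $B=I$ is the absolute value equation (AVE). A linear complementarity problem with matrix $M$ takes the form (1.1) with $A=M+I$ and $B=M-I$, and GAVE is NP-hard in general [13]. Throughout the paper we assume
$$\sigma_{\min}(A)>\|B\|, \tag{1.2}$$
so that (1.1) has a unique solution $x_*$.

Chen et al. [7] introduced an inverse-free dynamical system for AVE, and Li et al. [12] gave a fixed-time version. Li, Chen, Yu, Chen and Han [11] extended it to GAVE. Their model is
$$\frac{dx}{dt}=-\rho(x)g(x),\qquad g(x)=\gamma A^\top(Ax-B|x|-c), \tag{1.3}$$
where $\rho=\rho_1\|g\|^{\lambda_1-1}+\rho_2\|g\|^{\lambda_2-1}$ if $g\neq0$ and $\rho=0$ otherwise. The parameters satisfy $\gamma,\rho_1,\rho_2>0$ and $0<\lambda_1<1<\lambda_2$. Every trajectory reaches $x_*$ by a time $T_{\max}$ that does not depend on the initial point.

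In [11, Example 4.1], a scalar instance of (1.3) is integrated in closed form, with one formula for each sign that the state takes. The same approach is available in any dimension, because inside an orthant (1.3) is a time change of an affine system. This suggests a question. *The settling time is uniformly bounded. Is the number of pieces of the trajectory uniformly bounded too?*

Related counts have been studied for discrete algorithms. Chen and Xia [6] obtain a linear number of sign flips for a pivoting rule under a fixed contraction margin. Xiao et al. [17] bound the number of projected-gradient steps needed to identify a face. In continuous time, Lipschitz piecewise affine systems switch finitely often on bounded intervals [5], and the bound is uniform in the initial state [16]. Those theorems do not answer the question. The field in (1.3) is not Lipschitz at $x_*$, and the interval before the settling time corresponds to the *whole half-line* of a piecewise affine system.

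For AVE with a symmetric matrix, we show that the answer depends on definiteness.

- If $A$ is definite, the number of switchings is bounded by a constant depending only on $A$ (Theorem 3.2 and Corollary 3.1). No nondegeneracy assumption is needed.
- If $A$ may be indefinite, a trajectory can carry out an infinite computation before it settles. Whether it switches finitely often is undecidable, and no computable function bounds the finite counts (Theorem 4.2).

Corresponding results hold for $x-B|x|=c$ with a symmetric $B$ of arbitrarily small norm.

The first result is proved by bounding the length of the radial projection of a trajectory, an idea from the proof of the gradient conjecture for analytic functions [10]. The second uses the two-phase clock of Branicky [4] and the reversible computation of Bennett [2] and Morita [15]. The simulations of machines in [1, 3, 4, 8] rely on discontinuous fields, discrete time, or products of state variables. After the time change, (1.3) has none of these: it is a contraction with a single layer of absolute values. We show that an exact simulation with rational data is nevertheless possible.

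Section 2 contains the time change and a local estimate. Section 3 proves the bounds on the number of switchings, and Section 4 proves undecidability. Section 5 gives a planar example, and Section 6 concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean or spectral unless stated otherwise. The maps $|\cdot|$ and $\operatorname{sgn}$ act componentwise, with $\operatorname{sgn}0=0$. We write $\mathbf 1$ for a vector of ones, $s_+=\max\{s,0\}$, $\log^+s=(\log s)_+$ and $\mathbb N=\{0,1,\dots\}$. A symmetric matrix is *definite* if it is positive definite or negative definite. A prime denotes $d/d\tau$.

## 2 Preliminaries

**Lemma 2.1** ([11, Theorems 3.1, 3.3 and 3.4]). *Under (1.2), the model (1.3) has a unique forward solution for every $x(0)=x_0$. This solution first reaches $x_*$ at a time $T(x_0)\le T_{\max}$ and remains there.*

**Definition 2.1.** A *switching time* of (1.3) is a point of $(0,T(x_0))$ at which $\operatorname{sgn}x(t)$ is not locally constant. The number of switching times is denoted by $N(x_0)\in\mathbb N\cup\{\infty\}$.

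Put $\nu=\frac12(\sigma_{\min}^2(A)-\|B\|^2)>0$. As in the proof of [11, Theorem 2.1], if $\|\tilde h\|\le\|h\|$ then
$$\langle Ah,\,Ah-B\tilde h\rangle\ge\tfrac12\big(\|Ah\|^2-\|B\tilde h\|^2\big)\ge\nu\|h\|^2. \tag{2.1}$$

**Lemma 2.2.** *Let $x_0\ne x_*$, and let $\bar x$ solve*
$$\bar x'=-A^\top(A\bar x-B|\bar x|-c),\qquad \bar x(0)=x_0. \tag{2.2}$$
*Then $\|\bar x(\tau)-x_*\|\le e^{-\nu\tau}\|x_0-x_*\|$. Moreover, there is an increasing homeomorphism $t:[0,\infty)\to[0,T(x_0))$ such that $x(t(\tau))=\bar x(\tau)$.*

*Proof.* The decay follows from (2.1). Since (2.2) is Lipschitz, $\bar x$ never equals $x_*$. Define $t(\tau)=\int_0^\tau(\gamma\rho(\bar x(s)))^{-1}ds$. The reparametrized curve solves (1.3), avoids $x_*$, and tends to $x_*$. Lemma 2.1 therefore gives $t(\infty)=T(x_0)$. ∎

It thus suffices to count the switchings of (2.2) on $(0,\infty)$. For an induction on the number of absolute values, we use the more general system
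$$y'=Fy+\sum_{i=1}^m|\ell_i(y)|\,w_i+b, \tag{2.3}$$
where $\ell=(\ell_1,\dots,\ell_m)$ is linear. Its switching times are those of $\operatorname{sgn}\ell(y(\tau))$. Constants below may depend on $F$, $\ell$ and the $w_i$, but never on $b$ or on the solution.

**Definition 2.2.** A *block* of a solution of (2.3) is a compact time interval in which each $\ell_i(y(\cdot))$ has a zero. A solution is *trivial* if $\ell(y)\equiv0$.

**Lemma 2.3.** *Let $m\ge1$. There are $M\in\mathbb N$ and $h>0$ such that no interval of length at most $h$ contains $M$ disjoint blocks of a nontrivial solution.*

*Proof.* By appending $b$ to the state as a constant vector, we may assume $b=0$. Let $K$ be the dimension of the enlarged state. Put $a_j=\ell(F^jy)\in\mathbb R^m$. We use the maximum norm on $\mathbb R^m$ and write $\|\cdot\|_J$ for its supremum over $J$. Then
$$a_j'=a_{j+1}+O(\|a_0\|). \tag{2.4}$$

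We claim that for each $j$ there are $M_j\ge2$, $C_j$ and $h_j\in(0,1]$ with the following property. If a compact interval $J$ with $|J|\le h_j$ contains $M_j$ disjoint blocks, then
$$\|a_l\|_J\le C_j|J|^{j-l}\|a_j\|_J,\qquad 0\le l\le j. \tag{2.5}$$
This is clear for $j=0$. Assume it for $j$. It is enough to find $P\in\mathbb N$ and $\epsilon\in(0,h_j]$ such that
$$\|a_j\|_J\le\epsilon^{-1}|J|\,\|a_{j+1}\|_J$$
whenever $|J|\le\epsilon$ and $J$ contains $PM_j$ disjoint blocks.

Suppose this inequality fails, and scale $y$ so that $\|a_j\|_J=1$. By (2.4) and (2.5), $a_j$ varies by $O(\epsilon)$ on $J$. For small $\epsilon$, some component $a_{j,i}$ therefore has constant sign and modulus at least $1/2$ on $J$. If $j=0$, this contradicts the presence of a block.

If $j\ge1$, choose $P$ disjoint compact subintervals, each containing $M_j$ disjoint blocks. Let $\delta>0$ be the length of the shortest one, and let $\tau_0$ lie in it. Applying (2.5) to that subinterval gives $\|a_l(\tau_0)\|\le C_j\delta^{j-l}$. Take $\tau\in J$ with $d=|\tau-\tau_0|\ge\delta$, and let $J'$ be the segment joining $\tau_0$ to $\tau$. Integrating (2.4) $j$ times gives
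$$a_0(\tau)=\int_{\tau_0}^{\tau}\frac{(\tau-s)^{j-1}}{(j-1)!}\,a_j(s)\,ds+O(\delta d^{j-1})+O(d\,\|a_0\|_{J'}).$$
The same expansion at the other points of $J'$ shows that $\|a_0\|_{J'}=O(d^j)$ when $\epsilon$ is small. Hence
$$|a_{0,i}(\tau)|\ge d^j\Big(\frac1{2\,j!}-O(\delta/d)-O(\epsilon)\Big).$$
For small $\epsilon$, all zeros of $a_{0,i}$ in $J$ thus lie within distance $C\delta$ of $\tau_0$, with $C$ independent of $P$. Each of the $P$ subintervals has length at least $\delta$ and contains such a zero. So $P\le2C+2$, and a larger $P$ gives a contradiction. This proves the claim.

By the Cayley–Hamilton theorem, $a_K$ is a linear combination of $a_0,\dots,a_{K-1}$. Thus (2.5) with $j=K$ gives $\|a_K\|_J\le O(|J|)\|a_K\|_J$. If $J$ is short enough, every $a_l$ vanishes on $J$. For $\tau_0\in J$, the curve $e^{(\tau-\tau_0)F}y(\tau_0)$ then lies in $\ker\ell$. It solves (2.3), so it equals $y$, and $y$ is trivial. ∎

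On a compact interval that is not a block, some $\ell_i(y)$ has a fixed nonzero sign. There $y$ solves one of $2m$ *reduced systems*, obtained by replacing $|\ell_i|$ with $\pm\ell_i$ and dropping $\ell_i$ from the list.

**Lemma 2.4.** *Let $J$ be an open interval containing at most $C$ disjoint blocks of $y$. Suppose that every solution of every reduced system has at most $N'$ switching times in $J$. Then $y$ has fewer than $(C+1)(N'+1)$ switching times in $J$.*

*Proof.* Otherwise there are $C+1$ disjoint compact subintervals, each with $N'+1$ switching times in its interior. Each of them must be a block, which is impossible. ∎

Trivial solutions, and systems with $m=0$, have no switching times. Lemmas 2.3 and 2.4 and induction on $m$ therefore give the following form of Shen's uniform local bound [16].

**Corollary 2.1.** *There is $N_1$ such that every solution of (2.3) has at most $N_1$ switching times in any interval of length one.*

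## 3 Bounds on the number of switchings for GAVE (1.1)

If the solution has no zero component, the local bound already gives a finite count.

**Theorem 3.1.** *Suppose that $\delta=\min_i|(x_*)_i|>0$. Then*
$$N(x_0)\le C\Big(1+\log^+\frac{\|x_0-x_*\|}{\delta}\Big),$$
*where $C$ depends only on $A$ and $B$.*

*Proof.* By Lemma 2.2, $\operatorname{sgn}\bar x(\tau)=\operatorname{sgn}x_*$ for $\tau>\nu^{-1}\log^+(\|x_0-x_*\|/\delta)$. Apply Corollary 2.1 up to that time. ∎

Section 5 shows that the logarithm is necessary in general. The next theorem removes both the logarithm and the assumption $\delta>0$ under a structural condition.

**Theorem 3.2.** *Suppose that there is a symmetric positive definite matrix $P$ such that*
$$P^{-1}A^\top A\ \text{ is symmetric}\qquad\text{and}\qquad P^{-1}A^\top B\ \text{ is diagonal}. \tag{3.1}$$
*Then there is a constant $N_{\max}$, depending only on $A$ and $B$, such that $N(x_0)\le N_{\max}$ for all $x_0$, all $c$ and all parameters in (1.3).*

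*Proof.* Write $P^{-1}A^\top B=-\operatorname{diag}(\beta_i)$, let $k_i$ be the $i$th column of $P^{1/2}$, and put $y=P^{-1/2}\bar x$. Then (2.2) becomes
$$y'=-\Phi(y)+b,\qquad \Phi(y)=Sy+\sum_{i=1}^m\beta_i|\ell_i(y)|\,k_i,\qquad \ell_i(y)=k_i^\top y. \tag{3.2}$$
Here $m=n$, $\ell(y)=\bar x$, and $S=P^{-1/2}A^\top AP^{1/2}$ is symmetric. For $d\in\{\pm1\}^m$, the symmetric matrix $S_d=S+\sum_i\beta_id_ik_ik_i^\top$ is similar to $A^\top(A-B\operatorname{diag}(d))$. By (2.1),
$$S_d\succeq\nu I\qquad\text{for all }d. \tag{3.3}$$

We prove a uniform bound for every system (3.2) satisfying (3.3), by induction on $m$. This class is closed under passing to reduced systems. By Lemma 2.4, it suffices to bound the number of disjoint blocks of a nontrivial solution in $[0,\infty)$. Below, $C$ denotes constants independent of $b$ and of the solution.

*Step 1: normalization.* Let $U$ be the span of the eigenvectors of $S$ that lie in $\ker\ell$. It is $S$-invariant and orthogonal to every $k_i$. The projection of $y$ onto $U^\perp$ therefore solves a system of the same form, with the same values $\ell_i(y)$. So we may assume that $\ker\ell$ contains no eigenvector of $S$.

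For a unit vector $u$, put
$$R(u)=u^\top\Phi(u),\qquad G(u)=\|\Phi(u)-R(u)u\|.$$
The function $G$ is positive on the unit vectors of $\ker\ell$. By compactness there is $\epsilon_0>0$ with
$$\max\{G(u),|\ell_1(u)|,\dots,|\ell_m(u)|\}\ge\epsilon_0\qquad\text{for all unit }u. \tag{3.4}$$

By (3.3), $\Phi$ is strongly monotone. Hence (3.2) has a unique equilibrium $y_*$, and $e^{\nu\tau}\|y-y_*\|$ is nonincreasing. Translating $y$ by a vector of $\ker\ell$ changes only $b$, so we may assume $y_*\perp\ker\ell$. Then
$$\|b\|\le C\|y_*\|,\qquad \|y_*\|\le C\max_i|\ell_i(y_*)|.$$

*Step 2: times at which $y$ is close to $y_*$.* Suppose that $y_*\ne0$. There is a constant $\epsilon_1\in(0,1)$ such that one fixed $\ell_i(y)$ has no zero once $\|y-y_*\|\le\epsilon_1\|y_*\|$. This final time interval contains no block. The interval on which
$$\epsilon_1\|y_*\|\le\|y-y_*\|\le2\|y_*\|$$
has length at most $\nu^{-1}\log(2/\epsilon_1)$. By Lemma 2.3 it contains at most $C$ disjoint blocks. At most two blocks straddle the endpoints of this interval.

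It remains to treat the initial interval $J=[0,\tau_1]$ on which $\|y-y_*\|\ge2\|y_*\|$, if there is one. On $J$,
$$\|y\|\ge\tfrac12\|y-y_*\|\ge e^{\nu(\tau_1-\tau)}\|y_*\|,\qquad\text{so}\qquad \frac{\|b\|}{\|y\|}\le\theta(\tau):=Ce^{\nu(\tau-\tau_1)}.$$
If $y_*=0$, then $b=0$ and $y$ never vanishes. In that case take $J=[0,\infty)$ and $\theta=0$.

*Step 3: the direction of $y$ travels a bounded distance.* Put $u=y/\|y\|$ on $J$, and abbreviate $R(u)$ and $G(u)$ to $R$ and $G$. Then
$$u'=-(\Phi(u)-Ru)+\xi,\qquad \xi\perp u,\qquad \|\xi\|\le\theta.$$
The gradient of the $C^1$ function $y^\top\Phi(y)$ is $2\Phi(y)$. It follows that
$$R'\le-2G^2+2G\theta\le-G^2+\theta^2.$$
With $H=R-\theta^2/\nu$ and $\Gamma=(G^2+\theta^2)^{1/2}$, we obtain
$$H'\le-\Gamma^2,\qquad \|u'\|\le\sqrt2\,\Gamma. \tag{3.5}$$

Let $\Lambda$ be the union of the spectra of all the matrices $S_d$. This is a finite set. At each time $\Phi(u)=S_du$ for some $d$, so $R\in[\min\Lambda,\max\Lambda]$. If $\mu<R<\mu'$ for consecutive points $\mu,\mu'$ of $\Lambda$, then $(S_d-\mu I)(S_d-\mu'I)\succeq0$. Testing with $u$ gives the Temple–Kato inequality [9]
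$$G^2\ge(R-\mu)(\mu'-R).$$
Consequently $\operatorname{dist}(R,\Lambda)\le CG^2$, and hence $\operatorname{dist}(H,\Lambda)\le C\Gamma^2$. Wherever $\Gamma>0$, (3.5) now gives
$$\Gamma\le\frac{-H'}{\Gamma}\le\frac{-CH'}{\sqrt{\operatorname{dist}(H,\Lambda)}}.$$
The function $H$ is nonincreasing and takes values in a fixed bounded interval, on which $\operatorname{dist}(\cdot,\Lambda)^{-1/2}$ is integrable. Therefore
$$\int_J\Gamma\,d\tau\le C. \tag{3.6}$$

*Step 4: counting the blocks.* Take disjoint blocks in $J$ and group them consecutively in sets of $M$. By Lemma 2.3, the convex hulls of the complete groups are disjoint blocks of length greater than $h$. Let $J'$ be one of these hulls.

If $|\ell_i(u)|\ge\epsilon_0$ somewhere in $J'$, then $\int_{J'}\|u'\|\ge\epsilon_0/\|k_i\|$, because $\ell_i(u)$ also vanishes in $J'$. If this happens for no $i$, then (3.4) gives $G\ge\epsilon_0$ throughout $J'$, so $\int_{J'}\Gamma\ge\epsilon_0h$. In either case $\int_{J'}\Gamma$ is at least a fixed positive constant. By (3.6), the number of groups is bounded. ∎

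**Corollary 3.1.** *The conclusion of Theorem 3.2 holds in each of the following cases:*

1. *$A$ is symmetric definite and $B$ is diagonal, possibly singular;*
2. *$A$ and $B$ are symmetric and commute, and $AB$ is definite.*

*Proof.* Take $P=\pm A$ in the first case and $P=\pm AB$ in the second. ∎

**Remark 3.1.** The first case contains AVE with a symmetric definite matrix. The second contains $x-B|x|=c$ with $B$ symmetric definite. It also contains the complementarity form $A=M+I$, $B=M-I$ when $M$ is symmetric positive definite, $M-I$ is definite and (1.2) holds.

## 4 Undecidability of the switching behavior

Fix rational numbers $\varepsilon\in(0,1)$ and $\alpha>2$. We consider two types of rational data, both of which satisfy (1.2).

- **Type I:** $A=I$, $B=B^\top$, $\|B\|<\varepsilon$ and $c=0$.
- **Type II:** $B=I$, $A=A^\top$, and all singular values of $A$ lie in $[\alpha-1,\alpha+1]$.

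The next theorem shows that either type can reproduce the signs of any system $Y'=W|Y|$, stable or not.

**Theorem 4.1.** *Let $W$ be a rational square matrix. For each type there are data $(A,B,c)$ and a number $\kappa>0$ with the following property. From any nonzero rational vector $Y_0$ one can compute a rational $x_0$ such that the solutions of (2.2) and of $Y'=W|Y|$, $Y(0)=Y_0$, satisfy*
$$\operatorname{sgn}\bar x(\tau)=\big(\operatorname{sgn}Y(\kappa\tau),\,-\operatorname{sgn}Y(\kappa\tau),\,\mathbf 1\big),\qquad\tau\ge0.$$
*The last group of components is absent for type I.*

*Proof.* The matrix
$$V=\frac12\begin{pmatrix}W+W^\top&W-W^\top\\ W^\top-W&-W-W^\top\end{pmatrix}$$
is symmetric, and $X=(Y,-Y)$ solves $X'=V|X|$. Choose a rational $s>0$ with $\|sV\|<\varepsilon$.

For type I, take $B=sV$ and $x_0=X(0)$. Then $\bar x(\tau)=e^{-\tau}X(s\tau)$.

For type II, choose a rational rectangular matrix $L$ with $L^\top L=I-s^2V^2$. Such a matrix is obtained from the $LDL^\top$ factorization by writing each positive rational pivot as a sum of four rational squares. Put
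$$U=\begin{pmatrix}I-sV\\ L\end{pmatrix},\qquad Q=I-2U(U^\top U)^{-1}U^\top.$$
The matrix $Q$ is rational and symmetric, and $Q^2=I$. Since $U^\top U=2(I-sV)$, the leading block of $Q$ is $sV$. In the same block partition, define
$$A=\alpha Q+\begin{pmatrix}0&0\\0&I\end{pmatrix},\qquad x_*=\begin{pmatrix}0\\ \mathbf 1\end{pmatrix},\qquad c=Ax_*-|x_*|.$$
These data are of type II.

Let $x_0=(\delta X(0),\mathbf 1)$, where $\delta>0$ is rational and $\delta\|X(0)\|<1$. Write $\bar x=(p,q)$. By Lemma 2.2, $\|\bar x-x_*\|<1$ at all times, so $q>0$. Hence
$$A\bar x-|\bar x|-c=\alpha Q(\bar x-x_*)-(|p|,0).$$
The first block row of $A^\top$ is that of $\alpha Q$, so
$$p'=-\alpha^2p+\alpha sV|p|.$$
Thus $p(\tau)=\delta e^{-\alpha^2\tau}X(\alpha s\tau)$. ∎

We now construct a matrix $W$ that runs a counter machine. A Lipschitz flow cannot erase information, so we first make the machine reversible, following [2, 15]. For $z\in\mathbb N^d$, let $Z(z)=\{i:z_i=0\}$.

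**Lemma 4.1.** *There are an undecidable set $\mathcal K\subset\mathbb N$, an integer $d$, and maps $F_+,F_-$ from the subsets of $\{1,\dots,d\}$ to $\mathbb Z^d$ with the following property. For each $j\in\mathbb N$ there is a sequence $(z^k)_{k\ge0}$ in $\mathbb N^d$, with $z^0$ computable from $j$ and $z^0_1=0$, such that*
$$z^{k+1}-z^k=F_+(Z(z^k))=F_-(Z(z^{k+1})), \tag{4.1}$$
*and $z^k_1>0$ for some $k$ if and only if $j\in\mathcal K$.*

*Proof.* By Minsky's theorem [14], there is a deterministic counter machine whose set $\mathcal K$ of halting inputs is undecidable. Its transitions test counters for zero, change counters by fixed amounts while keeping them nonnegative, and change the state. Give the halting state a loop that increments a new counter, which will be $z_1$. Number the transitions $0,\dots,L-1$, counting the branches of a test separately.

Add two counters $h$ and $\tilde h$, initially zero. Add a state $a_i$ for each transition $i$, and states $(q,l)$ for each old state $q$ and each $l\in\mathbb Z/L\mathbb Z$. Execute transition $i$, with target $q$, by the following rules.

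1. Perform its counter update and go to $a_i$.
2. At $a_i$, if $h>0$, decrease $h$ by $1$ and increase $\tilde h$ by $L$.
3. At $a_i$, if $h=0$, increase $\tilde h$ by $i$ and go to $(q,-i)$.
4. At $(q,l)$, if $\tilde h>0$, decrease $\tilde h$ by $1$, increase $h$ by $1$, and go to $(q,l+1)$.
5. At $(q,0)$, if $\tilde h=0$, go to $q$.

These rules replace $h$ by $Lh+i$ and arrive at $q$ with $\tilde h=0$.

Let $z^k$ list the counters and the indicators of the states after $k$ applications of the rules. The next increment is determined by $Z(z^k)$. The previous increment is also determined by $Z(z^k)$:

- At $a_i$, it came from rule 1 if $\tilde h=0$, and from rule 2 otherwise.
- At $(q,l)$, it came from rule 3 with $i\equiv-l$ if $h=0$, and from rule 4 otherwise.
- At an old state, it came from rule 5.

This defines $F_+$ and $F_-$ on the subsets that occur. Set them equal to zero elsewhere. ∎

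**Lemma 4.2.** *There are a rational matrix $W$ and a computable sequence of nonzero integer vectors $Y_0(j)$ such that the solution of $Y'=W|Y|$, $Y(0)=Y_0(j)$, has the following properties.*

1. *If $z_1^0=\dots=z_1^k=0$, then on $[0,2k\pi]$ the last component of $Y$ is zero and another fixed component equals $\sin\tau$.*
2. *If $j\in\mathcal K$, then all components of $Y(\tau)$ are positive for large $\tau$.*

*Proof.* By Möbius inversion, there are integer vectors $f_E^\pm$ such that $F_\pm(Z)=\sum_{E\subseteq Z}f_E^\pm$. Write $z_E=\sum_{i\in E}z_i$. For $z\in\mathbb N^d$ and $s\in[0,1]$, the number $(s-z_E)_+$ equals $s$ if $E\subseteq Z(z)$ and is zero otherwise. Hence
$$\sum_Ef_E^\pm\,(s-z_E)_+=s\,F_\pm(Z(z)). \tag{4.2}$$

Consider the Lipschitz system
$$u'=\tfrac12\sum_Ef_E^+(\sin\tau-v_E)_+,\qquad v'=\tfrac12\sum_Ef_E^-(-\sin\tau-u_E)_+, \tag{4.3}$$
with $u(0)=v(0)=z^0$. Its solution is given, for $k\in\mathbb N$, by
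$$\begin{aligned}
&v=z^k,&&u=z^k+\tfrac{1-\cos\tau}{2}(z^{k+1}-z^k)&&\text{on }[2k\pi,(2k+1)\pi],\\
&u=z^{k+1},&&v=z^k+\tfrac{1+\cos\tau}{2}(z^{k+1}-z^k)&&\text{on }[(2k+1)\pi,(2k+2)\pi].
\end{aligned}$$
Indeed, these functions are continuous and nonnegative. On each half-period one right-hand side of (4.3) therefore vanishes, and the other is evaluated by (4.1) and (4.2).

Put $p_E=\sin\tau-v_E$ and $q_E=-\sin\tau-u_E$, and define
$$\xi=(u,\ v,\ 1,\ 1+\sin\tau,\ 1+\cos\tau),\qquad \hat y=\big(\xi,(p_E)_E,(q_E)_E\big).$$
We have $\xi=|\xi|$, and $p_E$ and $q_E$ are linear functions of $\xi$. Since $s_+=(s+|s|)/2$, the derivative $\xi'$ is a linear function of $|\hat y|$, and so are $p_E'$ and $q_E'$. Thus
$$\hat y'=W_0|\hat y|$$
for a rational matrix $W_0$ that does not depend on $j$. Note that $\hat y_1=u_1$ and $p_\emptyset=\sin\tau$.

Let $\omega=\|W_0\|_\infty$ be the maximal absolute row sum. Define $W$ by the following system for $Y=(y,\zeta)$, with $Y_0(j)=(\hat y(0),0)$:
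$$\zeta'=(2\omega+1)|\zeta|+|y_1|,\qquad y'=W_0|y|+\big((2\omega+1)|\zeta|+|y_1|\big)\mathbf 1.$$
As long as $\hat y_1$ has been identically zero, uniqueness gives $Y=(\hat y,0)$. This proves the first property.

Now let $j\in\mathcal K$. If $\zeta\equiv0$, then $y_1\equiv0$ and $y=\hat y$, which contradicts Lemma 4.1. Since $\zeta$ is nondecreasing, it is positive from some time on. From that time, put $\varrho=\|y-\zeta\mathbf 1\|_\infty/\zeta$. We have $(y-\zeta\mathbf 1)'=W_0|y|$ and $\zeta'\ge(2\omega+1)\zeta$. Therefore, almost everywhere,
$$\varrho'\le\omega(\varrho+1)-(2\omega+1)\varrho=\omega-(\omega+1)\varrho.$$
Hence $\limsup\varrho\le\omega/(\omega+1)<1$, and $y>0$ for large $\tau$. ∎

**Theorem 4.2.** *For each of the types I and II there is one fixed rational GAVE for which the following statements hold, for every choice of the parameters in (1.3).*

1. *No algorithm decides, given a rational $x_0$, whether $N(x_0)<\infty$.*
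2. *For a certain fixed index $i$, no algorithm decides, given a rational $x_0$, whether $x_i(t)>0$ for some $t<T(x_0)$.*
3. *No computable function $f:\mathbb Q^n\to\mathbb N$ satisfies $N(x_0)\le f(x_0)$ for all rational $x_0$ with $N(x_0)<\infty$.*

*Proof.* Apply Theorem 4.1 to the matrix $W$ of Lemma 4.2. Let $x_0(j)$ correspond to $Y_0(j)$, and let $i$ be the index of $\zeta$. Lemma 2.2 transfers the signs to (1.3).

If $j\notin\mathcal K$, then $x_i\equiv0$, and another component passes between positive and negative values infinitely often. If $j\in\mathcal K$, then $x_i$ becomes positive and $\operatorname{sgn}\bar x(\tau)$ is eventually constant. In that case $N(x_0(j))<\infty$ by Corollary 2.1. This proves the first two statements.

If $z_1^0=\dots=z_1^k=0$, then $N(x_0(j))\ge2k-1$ by Lemma 4.2. Given a function $f$ as in the third statement, we would have $j\in\mathcal K$ exactly when $z_1^k>0$ for some $k\le f(x_0(j))+1$. This would decide $\mathcal K$. ∎

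**Remark 4.1.** By Corollary 3.1, the symmetric matrix in Theorem 4.2 must be indefinite. Since $\varepsilon$ and $\alpha$ are arbitrary, neither a small ratio $\|B\|/\sigma_{\min}(A)$ nor a condition number close to one can replace definiteness.

**Remark 4.2.** Every step of the machine takes place before $T_{\max}$. This does not give a physical device for the halting problem, since step $k$ occurs at a distance from $x_*$ that is exponentially small in $k$. For the same reason, the $(T,\epsilon)$-closeness of the forward-Euler scheme in [11] does not control the sign history of a trajectory.

## 5 A planar example

Infinite switching already occurs in dimension two, and it can affect every nonconstant trajectory.

**Example 5.1.** For $\delta\ge0$, let
$$A=\begin{pmatrix}12&3\\3&12\end{pmatrix},\qquad B=\begin{pmatrix}-2&0\\8&0\end{pmatrix},\qquad c=\begin{pmatrix}14+3\delta\\-5+12\delta\end{pmatrix}.$$
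Then $\sigma_{\min}(A)=9>\sqrt{68}=\|B\|$ and $x_*=(1,\delta)^\top$. While $\bar x_1>0$, the error $w=\bar x-x_*$ satisfies
$$w'=-\begin{pmatrix}153&72\\-18&153\end{pmatrix}w,\qquad\text{so}\qquad w(\tau)=Ce^{-153\tau}\begin{pmatrix}2\cos(36\tau+\phi)\\ \sin(36\tau+\phi)\end{pmatrix}.$$

Let $\delta=0$. Every trajectory with $x_0\neq x_*$ eventually has this form with $C\ne0$. Hence $N(x_0)=\infty$ for all $x_0\ne x_*$. In particular, definiteness of $A$ alone does not suffice in Corollary 3.1.

Now let $\delta>0$ be small and $x_0=x_*+(\frac12,0)^\top$. Then $\bar x_2=\delta+\frac14e^{-153\tau}\sin36\tau$, and so
$$N(x_0)\ge\frac{4}{17\pi}\log\frac1\delta-O(1).$$
The logarithm in Theorem 3.1 therefore cannot be improved.

## 6 Conclusion

A uniformly bounded settling time does not imply a bounded number of orthant switchings. Under condition (3.1), the number of switchings is uniformly bounded over all initial points and right-hand sides. For general data it is at most logarithmic when the solution has no zero component. When the solution has zero components it can be infinite, and its finiteness is undecidable even for well-conditioned symmetric AVE.

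Two questions remain open. Our constant $N_{\max}$ depends on the matrices, and we do not know whether it can be bounded in terms of $n$ alone. The simulation in Section 4 uses exact initial data, and we do not know whether it can be made to work on an open set of initial points.
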